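\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dn}{\partial_{\bf n}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp convergence orders for the state in a finite element method for elliptic Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conforming finite element method of degree $k\ge1$ for the unconstrained Dirichlet boundary control problem with $L^2$ cost, on quasi-uniform simplicial meshes of a Lipschitz polygon or polyhedron, convex or not. Du and Cai proved the order $k-1/2$ for the state in $L^2$ and for the adjoint state in $H^1$. We prove the orders $k+1/2$ and $k$ when the state lies in $H^{k+1}$ and the adjoint state in $H^{k+2}$, and show that $k+1/2$ cannot be improved in this class of meshes. Under the weaker regularity assumed by Du and Cai, both orders exceed $k-1/2$, and they are at least $k$ on convex domains. On a polygon with largest angle $\pi/\lambda$ and data in $H^{\max\{\lambda-1,0\}}$, no assumption on the solution is needed. There the worst-case order of the state is $\min\{k+1/2,\lambda,2\lambda-1\}$, up to an arbitrarily small loss when $1<\lambda\le k+1/2$.
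\end{abstract}

\section{Introduction}\label{S1}
Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$. Given $f,y_d\in L^2(\Omega)$ and $\gamma>0$, we are concerned with the control problem
\begin{equation}\label{P1}
\min_{u\in L^2(\Gamma)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,
\end{equation}
in which the state $y$ is determined by
\begin{equation}\label{P2}
-\Delta y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma .
\end{equation}
Du and Cai \cite{DC} eliminated the control from the optimality system and approximated $y$ and the adjoint state $z$ by Lagrange elements of degree $k$. For $y\in H^k(\Omega)$ and $z\in H^{k+1}(\Omega)$ they obtained
\begin{equation}\label{DCest}
\|y-y_h\|_{L^2(\Omega)}+\|u-u_h\|_{L^2(\Gamma)}+\|\nabla(z-z_h)\|_{L^2(\Omega)}=O(h^{k-1/2}),
\end{equation}
where $u_h=y_h|_\Gamma$. In their computations with $k=1$ the state converges with an order of about $1.6$, far above $1/2$.

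More is known for linear elements. On a polygon, let $\pi/\lambda$ be the largest interior angle. Casas and Raymond \cite{CR} treated convex polygons. There, May et al.\ \cite{MRV} used duality to prove every order below $\min\{3/2,(1+\lambda)/2\}$ for the state. Apel et al.\ \cite{AMPR} obtained every order below $\min\{1,\lambda-1/2\}$ for the control and the state on arbitrary polygons, and better orders on superconvergence meshes. Pfefferer and Vexler \cite{PV} proved the corresponding estimate for the control on convex polyhedra. Other discretizations, such as the hybridizable discontinuous Galerkin method in \cite{CMZ}, behave differently and are not considered here.

The accuracy of the method depends on that of the discrete normal derivative. Horger et al.\ \cite{HMW} proved the order $k$ in $L^2(\Gamma)$ for the flux of a smooth solution of the Poisson equation, with a logarithm if $k=1$. They also showed, by means of distance weights, that extra smoothness of the solution can compensate for singularities of the dual problem. Winkler \cite{W} proved the order $\min\{3/2,\lambda-\varepsilon\}$ in $H^{-1/2}(\Gamma)$ for linear elements on polygons, and applied it to control problems with energy regularization. These two papers and \cite{MRV} are closest to our upper bounds. We take the use of duality from \cite{MRV} and the use of distance weights from \cite{HMW,W,PV}.

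This paper determines the order of the state error for every degree $k$ on quasi-uniform simplicial meshes. If $y\in H^{k+1}(\Omega)$ and $z\in H^{k+2}(\Omega)$, then
\begin{equation}\label{I1}
\|y-y_h\|_{L^2(\Omega)}=O(h^{k+1/2}),
\end{equation}
with no logarithm and without convexity. The order $k$ for the other two errors in \eqref{DCest} follows. Under the hypotheses of \eqref{DCest}, the orders of the state and the adjoint state exceed $k-1/2$ on every domain and are at least $k$ on convex ones. Since corners usually prevent such regularity, we also give estimates that involve only the data. On a polygon, for $f,y_d\in H^{\max\{\lambda-1,0\}}(\Omega)$ and any $\varepsilon>0$,
\begin{equation}\label{I2}
\|y-y_h\|_{L^2(\Omega)}=
\begin{cases}
O(h^{2\lambda-1})&\text{if }\lambda<1,\\
O(h^{\lambda-\varepsilon})&\text{if }1<\lambda\le k+1/2,\\
O(h^{k+1/2})&\text{if }\lambda>k+1/2 .
\end{cases}
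\end{equation}
The first case doubles the order in \cite{AMPR}, and we prove an analogue on nonconvex polyhedra. Lower bounds, for suitable data and meshes, show that none of the exponents $k+1/2$, $\lambda$ and $2\lambda-1$ can be raised.

The upper bounds rest on the observation that a discrete harmonic function feels the interpolation error of $z$ mainly in a boundary layer of width $h$. The lower bound for \eqref{I1} uses discrete harmonic functions supported in a single boundary macro-element.

Section~\ref{S2} contains the variational setting and the regularity results that we quote. Section~\ref{S3} describes the method and proves preliminary lemmas. Section~\ref{S4} gives a weighted stability estimate for the discrete solution, from which the error estimates are derived in Section~\ref{S5}. Section~\ref{S6} proves the lower bounds by three examples.

\section{Variational formulation and regularity}\label{S2}
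We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$. The set is omitted if $D=\Omega$. Let $\Sigma$ be the set of vertices of $\Omega$ if $d=2$, and the union of its closed edges if $d=3$. The sides of a polygon are also called faces. Put
\[
r(x)=\dist(x,\Sigma),\qquad \delta(x)=\dist(x,\Gamma).
\]
Let $\omega_{\max}$ be the largest interior angle, or dihedral angle, and define
\[
\lambda=\frac{\pi}{\omega_{\max}}\quad(d=2),\qquad
\lambda=\min\Big\{\frac{\pi}{\omega_{\max}},\ \frac12+\min_v\Lambda_v\Big\}\quad(d=3).
\]
Here $\Lambda_v>0$, and $\Lambda_v(\Lambda_v+1)$ is the first Dirichlet eigenvalue of the spherical polygon at the vertex $v$. We always have $\lambda>1/2$, and $\lambda>1$ if $\Omega$ is convex. For $g\in L^2(\Omega)$, let $Gg\in H_0^1(\Omega)$ solve $-\Delta Gg=g$. The following results are classical.

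\begin{lemma}\label{Lreg}
{\rm(a) (\cite{Kon}; \cite[Lemma 4.3.1]{MR}.)} If $0\le t\le1$ and $t<\lambda$, then $w=Gg$ satisfies
\[
\|r^{1-t}\nabla^2w\|+\|r^{-t}\nabla w\|\le C\|r^{1-t}g\|.
\]
{\rm(b) (\cite[Chapter 4]{Gri}.)} If $d=2$, then $Gg=w_0+\sum_jc_j\kappa_jr_j^{\lambda_j}\sin(\lambda_j\theta_j)$ with $\|w_0\|_2+\sum_j|c_j|\le C\|g\|$. The sum runs over the reentrant vertices, with angles $\pi/\lambda_j$, polar coordinates $(r_j,\theta_j)$ and cut-off functions $\kappa_j$.

\noindent{\rm(c) (\cite{Dau,Gri}.)} Let $d=2$, $1<t<1+\lambda$ and $2t\notin\mathbb N$. Suppose that $v\in H^1(\Omega)$, $\Delta v\in H^{t-2}(\Omega)$, and $v|_\Gamma$ is continuous and of class $H^{t-1/2}$ on each side. Then $v\in H^t(\Omega)$.
\end{lemma}

We fix $\mu\in(1/2,1]$ with $\mu<\lambda$, taking $\mu=1$ if $\Omega$ is convex, and set
\[
\beta=1-\mu\in[0,1/2),\qquad
\nu=\begin{cases}\lambda&\text{if $\Omega$ is a nonconvex polygon},\\ \mu&\text{otherwise}.\end{cases}
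\]
With the notation $m(w)=r^\beta|\nabla^2w|+r^{-\mu}|\nabla w|$, Lemma~\ref{Lreg}(a) gives
\begin{equation}\label{m}
\|m(Gg)\|\le C\|r^\beta g\|.
\end{equation}
For $w=Gg$ it follows that $\nabla w$ and $|\nabla w|^2$ are of class $W^{1,1}(\Omega)$. Hence $\|\dn w\|_\Gamma\le C\|g\|$, where ${\bf n}$ is the outer unit normal, and
\begin{equation}\label{green}
(\nabla w,\nabla v)-(\dn w,v)_\Gamma=(g,v)\qquad\forall\,v\in H^1(\Omega).
\end{equation}

As usual, \eqref{P2} is understood in the very weak sense: $y\in L^2(\Omega)$ and
\begin{equation}\label{vw}
(y,g)=(f,Gg)-(u,\dn Gg)_\Gamma\qquad\forall\,g\in L^2(\Omega).
\end{equation}
The strongly convex problem \eqref{P1} has a unique solution, characterized by \eqref{vw} and
\begin{equation}\label{opt}
z=G(y-y_d),\qquad \gamma u=\dn z .
\end{equation}
Comparison with the control $0$ shows that
\begin{equation}\label{apri}
\|y-y_d\|\le\|Gf-y_d\|\le C(\|f\|+\|y_d\|).
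\end{equation}
If $y\in H^1(\Omega)$, then \eqref{vw} is equivalent to $-\Delta y=f$ and $y|_\Gamma=u$. This follows from \eqref{green}, on taking $Gg$ first in $C_c^\infty(\Omega)$ and then smooth and supported near an interior point of a face. In this case \eqref{vw}--\eqref{opt} is the formulation of \cite{DC}:
\begin{align}
(\nabla y,\nabla\psi)&=(f,\psi)&&\forall\,\psi\in H_0^1(\Omega),\label{c1}\\
(\nabla z,\nabla\chi)-\gamma(y,\chi)_\Gamma-(y,\chi)&=-(y_d,\chi)&&\forall\,\chi\in H^1(\Omega).\label{c2}
\end{align}
We keep \eqref{vw} because $y$ need not belong to $H^1(\Omega)$ on a nonconvex domain.

\section{Finite element approximation and preliminary results}\label{S3}
Let $\mathcal T_h$, $h\le1$, be a conforming, shape-regular and quasi-uniform family of simplicial meshes of $\Omega$. Let $V_h$ be the space of continuous piecewise polynomials of degree at most $k$, and $V_h^0=V_h\cap H_0^1(\Omega)$. The method seeks $(y_h,z_h)\in V_h\times V_h^0$ with
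\begin{align}
(\nabla y_h,\nabla\psi)&=(f,\psi)&&\forall\,\psi\in V_h^0,\label{d1}\\
(\nabla z_h,\nabla\chi)-\gamma(y_h,\chi)_\Gamma-(y_h,\chi)&=-(y_d,\chi)&&\forall\,\chi\in V_h,\label{d2}
\end{align}
and sets $u_h=y_h|_\Gamma$. This system is uniquely solvable \cite[Section 4]{DC}. From \eqref{green}, \eqref{opt} and \eqref{d2} we get
\begin{equation}\label{gal}
(\nabla(z-z_h),\nabla\chi)=\gamma(u-u_h,\chi)_\Gamma+(y-y_h,\chi)\qquad\forall\,\chi\in V_h.
\end{equation}

Up to the end of Section~\ref{S5}, $A\lesssim B$ means $A\le CB$ with $C$ depending only on $\Omega$, $k$, the mesh constants and the exponents involved. Constants $C_\gamma$ may also depend on $\gamma$. We write $A\approx B$ if $A\lesssim B\lesssim A$.

For $v\in H^1(\Omega)$, define $R_hv\in V_h^0$ by $(\nabla R_hv,\nabla\psi)=(\nabla v,\nabla\psi)$ for all $\psi\in V_h^0$. A function $\phi_h\in V_h$ is \emph{discrete harmonic} if $R_h\phi_h=0$. Let $I_h$ be the nodal interpolant and $\Pi_h$ the Scott--Zhang projection onto $V_h$ \cite{SZ}. The latter maps $H_0^1(\Omega)$ to $V_h^0$. For an element $K$ with patch $\omega_K$ and $0\le j\le k$, it satisfies
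\begin{equation}\label{sz}
\|\nabla(v-\Pi_hv)\|_K+h^{-1}\|v-\Pi_hv\|_K+h^{-1/2}\|v-\Pi_hv\|_{\partial K}\lesssim h^j\|\nabla^{j+1}v\|_{\omega_K}.
\end{equation}
We use the weights
\[
r_h=r+h,\qquad \sigma=r+Mh\quad(M\ge1),\qquad W=r_h^{-\beta}\,\frac{h}{\delta+h}.
\]
Each of them varies on a patch by a bounded factor, uniformly in $M$, so their powers can be inserted into local estimates such as \eqref{sz}. For $\chi\in V_h$, let $\chi^b\in V_h$ agree with $\chi$ at the boundary nodes and vanish at the other nodes. Comparing both norms below with weighted sums of squared nodal values gives a weighted form of a lemma in \cite[Section 4]{DC}:
\begin{equation}\label{ext}
\|r_h^t\nabla\chi^b\|\lesssim h^{-1/2}\|r_h^t\chi\|_\Gamma,\qquad |t|\le1 .
\end{equation}

\begin{lemma}\label{Lapp}
Let $g\in L^2(\Omega)$, $w=Gg$ and $A_\alpha(w)=\|r_h^{\alpha-\beta}m(w)\|$. There is $q_h\in V_h$ such that, for $\alpha\in\{0,\beta\}$,
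\begin{equation}\label{app}
h^{-1}\|r_h^\alpha\nabla(w-\Pi_hw)\|+h^{-1/2}\|r_h^\alpha(\dn w-q_h)\|_\Gamma+\|r_h^\alpha\nabla q_h\|\lesssim A_\alpha(w).
\end{equation}
Moreover,
\begin{equation}\label{A}
A_\beta(w)\lesssim\|g\|,\qquad A_0(w)\lesssim h^{-\beta}\|r^\beta g\|,\qquad A_0(w)\lesssim h^{\nu-1}\|g\|.
\end{equation}
\end{lemma}
\begin{proof}
If $\dist(\omega_K,\Sigma)\ge h$, then $|\nabla^2w|\lesssim r_h^{-\beta}m(w)$ on $\omega_K$. Otherwise $|\nabla w|\lesssim h\,r_h^{-\beta}m(w)$ on $\omega_K$. Using \eqref{sz} with $j=1$ and $j=0$, respectively, bounds the first term of \eqref{app}.

For the other two terms we extend the normal by
\[
{\bf N}(x)=\sum_F\frac{\dist(x,\Gamma\setminus F)}{\dist(x,F)+\dist(x,\Gamma\setminus F)}\,{\bf n}_F,
\]
where $F$ runs over the faces. Two nearby points of different faces are joined on $\Gamma$ by a path of length comparable to their distance, and this path meets $\Sigma$. Hence the denominators are $\gtrsim r(x)$. Thus $|{\bf N}|\lesssim1$, $|\nabla{\bf N}|\lesssim1/r$, and ${\bf N}={\bf n}$ on $\Gamma\setminus\Sigma$. The function $q={\bf N}\cdot\nabla w$ has the trace $\dn w$, and
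\begin{equation}\label{q}
|\nabla q|+|q|/r\lesssim r^{-\beta}m(w).
\end{equation}
Put $\tilde q=\min\{1,r/h\}\,q$ and $q_h=\Pi_h\tilde q$. Since $|\nabla\tilde q|\lesssim r_h^{-\beta}m(w)$, estimate \eqref{sz} gives
\[
h^{-1/2}\|r_h^\alpha(\tilde q-q_h)\|_\Gamma+\|r_h^\alpha\nabla q_h\|\lesssim A_\alpha(w).
\]
The difference $q-\tilde q$ vanishes for $r\ge h$. Let $\kappa$ be a cut-off function equal to $1$ for $r\le h$ and to $0$ for $r\ge2h$, with $|\nabla\kappa|\lesssim1/h$. The $W^{1,1}$ trace inequality for $\kappa q^2$ and \eqref{q} yield
\[
\|q-\tilde q\|_\Gamma^2\lesssim\int_{\{r<2h\}}\big(|q||\nabla q|+h^{-1}q^2\big)\,dx\lesssim h^{1-2\beta}\|m(w)\|^2_{\{r<2h\}}.
\]
This completes the proof of \eqref{app}.

The first two bounds in \eqref{A} follow from \eqref{m}, and so does the third if $\nu=\mu$. On a nonconvex polygon we have $\mu<\lambda<1$ and use Lemma~\ref{Lreg}(b). Each singular function satisfies $m\lesssim r^{\lambda-\mu-1}$, and $\|r_h^{-\beta}r^{\lambda-\mu-1}\|\lesssim h^{\lambda-1}$. For $w_0$ we use $r_h^{-\beta}r^{\beta}\le1$ and $r_h^{-\beta}r^{-\mu}\le h^{\lambda-1}r^{-\lambda}$. The H\"older and Sobolev inequalities give $\|r^{-\lambda}\nabla w_0\|\lesssim\|w_0\|_2$, and the third bound follows.
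\end{proof}

\begin{lemma}\label{Lritz}
For all $v\in H^1(\Omega)$ we have $\|r_h^\beta\nabla R_hv\|\lesssim\|r_h^\beta\nabla v\|$.
\end{lemma}
\begin{proof}
We combine superapproximation with duality, in the manner of \cite{NS}. All constants are independent of $M$ until $M$ is fixed. Let $\xi\in V_h$ and $\psi=I_h(\sigma^{2\beta}\xi)$. If $c$ is a value of $\sigma^{2\beta}$ on an element, then $|\sigma^{2\beta}-c|\lesssim h\sigma^{2\beta-1}$ and $\psi=c\xi+I_h((\sigma^{2\beta}-c)\xi)$ there. Inverse estimates on elements and on boundary facets therefore give
\begin{equation}\label{super}
\|\sigma^{-\beta}(\nabla\psi-\sigma^{2\beta}\nabla\xi)\|\lesssim\|\sigma^{-\mu}\xi\|,\qquad
\|\sigma^{-\beta}(\psi-\sigma^{2\beta}\xi)\|_\Gamma\lesssim M^{-1}\|\sigma^\beta\xi\|_\Gamma .
\end{equation}
Now take $\xi=R_hv$, so that $\psi\in V_h^0$. Put $X=\|\sigma^\beta\nabla\xi\|$, $Y=\|\sigma^{-\mu}\xi\|$ and $Z=\|\sigma^\beta\nabla v\|$. Then
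\[
X^2=(\nabla\xi,\sigma^{2\beta}\nabla\xi-\nabla\psi)+(\nabla v,\nabla\psi)\lesssim XY+Z(X+Y),
\]
whence $X\lesssim Y+Z$. With $g=\sigma^{-2\mu}\xi$ and $w=Gg$ we have
\[
Y^2=(\nabla\xi,\nabla(w-\Pi_hw))+(\nabla v,\nabla\Pi_hw).
\]
Since $\beta<\mu$, we have $\|r^\beta g\|\le(Mh)^{\beta-\mu}Y$. Lemma~\ref{Lapp} with $\alpha=0$ then gives
\[
\|\sigma^{-\beta}\nabla(w-\Pi_hw)\|\lesssim(Mh)^{-\beta}h^\mu\|r^\beta g\|\le M^{-\mu}Y .
\]
By \eqref{sz} and Lemma~\ref{Lreg}(a) with $t=\beta$,
\[
\|\sigma^{-\beta}\nabla\Pi_hw\|\lesssim\|r^{-\beta}\nabla w\|\lesssim\|r^\mu g\|\le Y .
\]
Hence $Y\lesssim M^{-\mu}X+Z$. For a sufficiently large fixed $M$ we obtain $X\lesssim Z$, and $r_h\le\sigma\le Mr_h$ finishes the proof.
\end{proof}

The next lemma expresses the boundary layer effect. The Cauchy--Schwarz inequality alone would give it without the factor $h/(\delta+h)$ in $W$.

\begin{lemma}\label{Llayer}
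If $\phi_h\in V_h$ is discrete harmonic and $\eta\in H_0^1(\Omega)$, then
\[
|(\nabla\eta,\nabla\phi_h)|\lesssim\|W\nabla\eta\|\,\|r_h^\beta\nabla\phi_h\|.
\]
\end{lemma}
\begin{proof}
Let $B$ be a ball of radius $\rho\ge M_0h$ whose concentric dilate $8B$ lies in $\Omega$, where $M_0$ is a large constant. We first construct a function $\phi$, harmonic in $4B$, with
\begin{equation}\label{harm}
\|\nabla(\phi_h-\phi)\|_B\lesssim\frac h\rho\|\nabla\phi_h\|_{8B}.
\end{equation}
Take $\kappa\in C_c^\infty(5B)$ with $\kappa=1$ on $4B$ and $|\nabla^j\kappa|\lesssim\rho^{-j}$. Define $\vartheta\in H_0^1(8B)$ by
\[
(\nabla\vartheta,\nabla v)_{8B}=(\nabla\phi_h,\nabla(\kappa v))\qquad\forall\,v\in H_0^1(8B).
\]
Then $\phi=\phi_h-\vartheta$ is harmonic in $4B$, and $\|\nabla\phi\|_{8B}\lesssim\|\nabla\phi_h\|_{8B}$ by the Poincar\'e inequality. Let $v\in H_0^1(8B)$ solve $-\Delta v=\vartheta$. By $H^2$ regularity on a ball and scaling, $\|\nabla^2(\kappa v)\|\lesssim\|\vartheta\|_{8B}$. Since $\phi_h$ is discrete harmonic,
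\[
\|\vartheta\|_{8B}^2=(\nabla\phi_h,\nabla(\kappa v-\Pi_h(\kappa v)))\lesssim h\|\nabla\phi_h\|_{8B}\|\vartheta\|_{8B}.
\]
We have $(\nabla(\phi-\phi_h),\nabla\psi)=0$ for all $\psi\in V_h$ supported in $2B$. Under this condition, and for $M_0$ large, the interior energy estimate (\cite{NS}; \cite[Theorem 3.4]{DGS}) states that
\[
\|\nabla(\phi-\phi_h)\|_B\lesssim\min_{\chi\in V_h}\big(\|\nabla(\phi-\chi)\|_{2B}+\rho^{-1}\|\phi-\chi\|_{2B}\big)+\rho^{-1}\|\phi-\phi_h\|_{2B}.
\]
The minimum is $\lesssim h\|\nabla^2\phi\|_{3B}\lesssim(h/\rho)\|\nabla\phi\|_{4B}$, because $\phi$ is harmonic. This proves \eqref{harm}.

We may replace $\eta$ by $\eta_0=\eta-\Pi_h\eta$ in $(\nabla\eta,\nabla\phi_h)$. By \eqref{sz}, the function $b=|\nabla\eta_0|+h^{-1}|\eta_0|$ satisfies $\|Wb\|\lesssim\|W\nabla\eta\|$. Take a Whitney covering of $\Omega$ by balls $B_j$ with centres $x_j$ and radii $\rho_j=\delta(x_j)/16$, such that the balls $8B_j$ have bounded overlap. Let $\{\kappa_j\}$ be a partition of unity subordinate to $\{B_j\}$ with $|\nabla\kappa_j|\lesssim1/\rho_j$. Since $r\ge\delta$, both $r_h$ and $W$ vary by a bounded factor on $8B_j$.

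Let $J=\{j:\rho_j\ge M_0h\}$. For $j\in J$ the function $\kappa_j\eta_0\in H_0^1(B_j)$ is orthogonal in energy to harmonic functions. So \eqref{harm} gives
\[
|(\nabla(\kappa_j\eta_0),\nabla\phi_h)|\lesssim\frac h{\rho_j}\|b\|_{B_j}\|\nabla\phi_h\|_{8B_j}\lesssim\|Wb\|_{B_j}\|r_h^\beta\nabla\phi_h\|_{8B_j}.
\]
The remainder $\kappa_*=1-\sum_{j\in J}\kappa_j$ satisfies $|\nabla\kappa_*|\lesssim1/h$. It is supported in $\{\delta\le17M_0h\}$, where $W\approx r_h^{-\beta}$. Hence $|(\nabla(\kappa_*\eta_0),\nabla\phi_h)|\lesssim\|Wb\|\|r_h^\beta\nabla\phi_h\|$. Summation completes the proof.
\end{proof}

\begin{lemma}\label{LW}
Let $0\le\tau\le1$ and $\tau\ne1/2$. For all $v\in H^\tau(\Omega)$,
\[
\|Wv\|\lesssim h^{\min\{\tau-\beta,\,1/2\}}\|v\|_\tau .
\]
\end{lemma}
\begin{proof}
We use Hardy's inequality $\|\dist(\cdot,\partial D)^{-t}v\|_D\lesssim\|v\|_{t,D}$, valid for $0\le t<1/2$ on bounded Lipschitz domains and half-spaces \cite[Section 1.4.4]{Gri}. It settles the case $\tau<1/2$, since $W\le h^{\tau-\beta}\delta^{-\tau}$.

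Let $\tau>1/2$ and $t=\min\{\beta,\tau-1/2\}$. At a fixed distance from $\Gamma$ we have $W\lesssim h$. By a partition of unity we may therefore assume that $v$ is supported in a chart $x=(x',\varphi(x')+s)$, $s>0$, with $\varphi$ Lipschitz. In these coordinates $v$ becomes a function $\tilde v$ on a half-space with comparable $H^\tau$ norm, and $\delta\approx s$. Moreover $r(x)\ge\dist(x',\Sigma')$, where the projection $\Sigma'$ of $\Sigma$ lies in finitely many hyperplanes of $\mathbb R^{d-1}$. Hardy's inequality and the trace theorem give, uniformly in $s$,
\[
\|\dist(\cdot,\Sigma')^{-t}\tilde v(\cdot,s)\|_{\mathbb R^{d-1}}\lesssim\|\tilde v(\cdot,s)\|_{t,\mathbb R^{d-1}}\lesssim\|v\|_\tau .
\]
Since $r_h^{-\beta}\le h^{t-\beta}r^{-t}$, we conclude that
\[
\|Wv\|^2\lesssim h^{2(t-\beta)}\|v\|_\tau^2\int_0^\infty\frac{h^2\,ds}{(s+h)^2}=h^{1+2(t-\beta)}\|v\|_\tau^2 .\qedhere
\]
\end{proof}

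\section{Weighted stability for the discrete solution}\label{S4}
The dual problem in our error analysis is the discrete problem itself, with $f=0$ and with the error as the desired state.

\begin{theorem}\label{Tstab}
Let $e\in L^2(\Omega)$, and let $(\phi_h,w_h)\in V_h\times V_h^0$ solve \eqref{d1}--\eqref{d2} with $(f,y_d)$ replaced by $(0,e)$. Put
\[
g=\phi_h-e,\qquad w=Gg,\qquad \zeta=\dn w-\gamma\phi_h|_\Gamma .
\]
Then $\phi_h$ is discrete harmonic, and
\begin{align}
(\nabla(w-w_h),\nabla\chi)&=(\zeta,\chi)_\Gamma\qquad\forall\,\chi\in V_h,\label{star}\\
\gamma\|r_h^\beta\nabla\phi_h\|&\lesssim\|e\|,\label{st1}\\
h^{-1}\|\nabla(w-w_h)\|+h^{-1/2}\|\zeta\|_\Gamma+\gamma\|\nabla\phi_h\|&\lesssim h^{\nu-1}\|e\|.\label{st2}
\end{align}
\end{theorem}
\begin{proof}
Equation \eqref{d1} says that $\phi_h$ is discrete harmonic, and \eqref{d2} reads
\begin{equation}\label{dual}
(\nabla w_h,\nabla\chi)-\gamma(\phi_h,\chi)_\Gamma=(g,\chi)\qquad\forall\,\chi\in V_h.
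\end{equation}
Subtracting this from \eqref{green} gives \eqref{star}. In particular $w_h=R_hw$. The choice $\chi=\phi_h$ in \eqref{dual} shows that $(g,\phi_h)\le0$. Thus $\|g\|^2\le-(g,e)$, and $\|g\|\le\|e\|$.

Let $\alpha\in\{0,\beta\}$ and $A=A_\alpha(w)$. By Lemma~\ref{Lritz}, $R_h$ is stable in the seminorm $\|r_h^\alpha\nabla\cdot\|$; for $\alpha=0$ this is obvious. Since $w-w_h=(I-R_h)(w-\Pi_hw)$, Lemma~\ref{Lapp} gives
\begin{equation}\label{s1}
\|r_h^\alpha\nabla(w-w_h)\|\lesssim hA .
\end{equation}
Let $q_h$ be as in Lemma~\ref{Lapp}, and put $\xi=\gamma\phi_h-q_h$. By \eqref{star}, \eqref{app}, \eqref{s1} and \eqref{ext},
\[
(\xi,\chi)_\Gamma=(\dn w-q_h,\chi)_\Gamma-(\nabla(w-w_h),\nabla\chi^b)\lesssim h^{1/2}A\,\|r_h^{-\alpha}\chi\|_\Gamma\qquad\forall\,\chi\in V_h .
\]
Choose $\chi=I_h(\sigma^{2\alpha}\xi)$, which equals $\xi$ if $\alpha=0$. For a large fixed $M$, the second estimate in \eqref{super} gives $(\xi,\chi)_\Gamma\ge\frac12\|\sigma^\alpha\xi\|_\Gamma^2$ and $\|\sigma^{-\alpha}\chi\|_\Gamma\le2\|\sigma^\alpha\xi\|_\Gamma$. As $\zeta=\dn w-q_h-\xi$, we obtain
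\begin{equation}\label{s2}
\|r_h^\alpha\xi\|_\Gamma+\|r_h^\alpha\zeta\|_\Gamma\lesssim h^{1/2}A .
\end{equation}
Finally, $q_h+\xi^b$ has the same trace as $\gamma\phi_h$, so $\gamma\phi_h=(I-R_h)(q_h+\xi^b)$. By \eqref{app}, \eqref{ext} and \eqref{s2},
\begin{equation}\label{s3}
\gamma\|r_h^\alpha\nabla\phi_h\|\lesssim A .
\end{equation}
Now \eqref{st1} and \eqref{st2} follow from \eqref{s1}--\eqref{s3} and \eqref{A}.
\end{proof}

\section{Analysis of error}\label{S5}
All estimates in this section come from one identity.

\begin{lemma}\label{Lrep}
Let $e=y-y_h$, and let $\phi_h,w_h,w,\zeta$ be as in Theorem~\ref{Tstab}. For all $v_h\in V_h$ and $\psi_h\in V_h^0$,
\begin{equation}\label{rep}
\|e\|^2=(\nabla(z-\psi_h),\nabla\phi_h)+(u-v_h,\zeta)_\Gamma+(\nabla v_h,\nabla(w-w_h))-(f,w-w_h).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{dual} and \eqref{d1}, $(y_h,g)=(f,w_h)-\gamma(u_h,\phi_h)_\Gamma$. Subtracting this from \eqref{vw} gives
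\[
(e,g)=(f,w-w_h)-(u,\zeta)_\Gamma-\gamma(u-u_h,\phi_h)_\Gamma .
\]
Since $\|e\|^2=(e,\phi_h)-(e,g)$, it follows from \eqref{gal} that
\[
\|e\|^2=(\nabla(z-z_h),\nabla\phi_h)+(u,\zeta)_\Gamma-(f,w-w_h).
\]
We may replace $z_h$ by $\psi_h$ because $\phi_h$ is discrete harmonic. It remains to use \eqref{star} with $\chi=v_h$.
\end{proof}

\begin{theorem}\label{Tmain}
If $y\in H^1(\Omega)$, then
\begin{equation}\label{best}
\|y-y_h\|\lesssim\gamma^{-1}\min_{\psi_h\in V_h^0}\|W\nabla(z-\psi_h)\|+h^\mu\min_{v_h\in V_h}\|\nabla(y-v_h)\|.
\end{equation}
If $y\in H^s(\Omega)$ and $z\in H^{s+1}(\Omega)$ with $1\le s\le k+1$ and $s\ne k+1/2$, then
\begin{equation}\label{main}
\|y-y_h\|\lesssim h^{\min\{s+\mu-1,\;k+1/2\}}\big(\|y\|_s+\gamma^{-1}\|z\|_{s+1}\big).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{Llayer} and \eqref{st1}, the first term of \eqref{rep} is $\lesssim\gamma^{-1}\|W\nabla(z-\psi_h)\|\|e\|$. Take $v_h=\Pi_hy$. By \eqref{c1}, the other terms add up to
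\[
(y-\Pi_hy,\zeta)_\Gamma-(\nabla(y-\Pi_hy),\nabla(w-w_h)).
\]
For any $\chi\in V_h$ we have $y-\Pi_hy=(I-\Pi_h)(y-\chi)$. By \eqref{sz} and \eqref{st2}, the last expression is therefore $\lesssim h^\nu\|\nabla(y-\chi)\|\|e\|$. Since $\nu\ge\mu$, this proves \eqref{best}.

The second term of \eqref{best} is $\lesssim h^{s+\mu-1}\|y\|_s$. In the first we take $\psi_h=\Pi_hz$. If $s\le k$, we use $W\le h^{\mu-1}$ and $\|\nabla(z-\Pi_hz)\|\lesssim h^s\|z\|_{s+1}$. If $s>k$, then \eqref{sz} and Lemma~\ref{LW} with $\tau=s-k$ give
\[
\|W\nabla(z-\Pi_hz)\|\lesssim h^k\|W\nabla^{k+1}z\|\lesssim h^{\min\{s-\beta,\;k+1/2\}}\|z\|_{s+1}.
\]
This proves \eqref{main}.
\end{proof}

\begin{corollary}\label{Csmooth}
If $y\in H^{k+1}(\Omega)$ and $z\in H^{k+2}(\Omega)$, then
\begin{multline}\label{all}
\|y-y_h\|+h^{1/2}\|u-u_h\|_\Gamma+h\|\nabla(y-y_h)\|+h^{1/2}\|\nabla(z-z_h)\|\\
\le C_\gamma h^{k+1/2}\big(\|y\|_{k+1}+\|z\|_{k+2}\big).
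\end{multline}
If only $y\in H^k(\Omega)$ and $z\in H^{k+1}(\Omega)$, then
\begin{equation}\label{same}
\|y-y_h\|+\|\nabla(z-z_h)\|\le C_\gamma h^{k-1+\mu}\big(\|y\|_k+\|z\|_{k+1}\big),
\end{equation}
where $\mu>1/2$, and $\mu=1$ if $\Omega$ is convex.
\end{corollary}
\begin{proof}
The bounds for $\|y-y_h\|$ are \eqref{main} with $s=k+1$ and $s=k$. Taking $\chi=R_hz-z_h$ in \eqref{gal} gives $\|\nabla(R_hz-z_h)\|\lesssim\|y-y_h\|$. Hence $\|\nabla(z-z_h)\|\lesssim h^k\|z\|_{k+1}+\|y-y_h\|$. For $y\in H^{k+1}(\Omega)$, estimate \eqref{sz} and inverse estimates for $\Pi_hy-y_h$ give
\begin{equation}\label{inv}
h^{1/2}\|u-u_h\|_\Gamma+h\|\nabla(y-y_h)\|\lesssim\|y-y_h\|+h^{k+1}\|y\|_{k+1},
\end{equation}
which bounds the remaining terms.
\end{proof}

The next two theorems make no assumption on the solution.

\begin{theorem}\label{Trough}
For all $f,y_d\in L^2(\Omega)$,
\[
\|y-y_h\|\le C_\gamma h^{2\nu-1}(\|f\|+\|y_d\|).
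\]
Thus the order is at least $2\lambda-1$ on a nonconvex polygon. On a polyhedron with $\lambda\le1$, every order below $2\lambda-1$ holds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{Lapp} to $z=G(y-y_d)$, and take $\psi_h=\Pi_hz$ and $v_h=q_h/\gamma$. By \eqref{opt},
\[
h^{-1}\|\nabla(z-\psi_h)\|+\gamma h^{-1/2}\|u-v_h\|_\Gamma+\gamma\|\nabla v_h\|\lesssim h^{\nu-1}\|y-y_d\|.
\]
In view of \eqref{st2}, each of the first three terms of \eqref{rep} is $\lesssim\gamma^{-1}h^{2\nu-1}\|y-y_d\|\|e\|$. By the Poincar\'e inequality, the last term is $\lesssim h^\nu\|f\|\|e\|$. The assertion follows from $\nu\le1$ and \eqref{apri}.
\end{proof}

\begin{theorem}\label{Tpoly}
If $d=2$ and $f,y_d\in H^{\max\{\lambda-1,0\}}(\Omega)$, then \eqref{I2} holds.
\end{theorem}
\begin{proof}
The case $\lambda<1$ is contained in Theorem~\ref{Trough}. Let $\lambda>1$, so that $\mu=1$. We use a bootstrap argument of the kind found in \cite{AMPRreg}. By \eqref{q}, $\gamma u$ is the trace of ${\bf N}\cdot\nabla z\in H^1(\Omega)$, and hence $y\in H^1(\Omega)$.

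Suppose that $1<s<\lambda$, $2s\notin\mathbb N$ and $y\in H^{s-1}(\Omega)$. Lemma~\ref{Lreg}(c) gives $z\in H^{s+1}(\Omega)\subset C^1(\overline\Omega)$. At a vertex, the derivatives of $z$ in two independent directions vanish, so $\nabla z=0$ there. Therefore $u=\gamma^{-1}\dn z$ is continuous and of class $H^{s-1/2}$ on each side. Lemma~\ref{Lreg}(c) now gives $y\in H^s(\Omega)$.

By induction, $(y,z)\in H^s(\Omega)\times H^{s+1}(\Omega)$ for all $s<\lambda$. We apply \eqref{main} with $s$ close to $\lambda$ if $\lambda\le k+1/2$, and with $k+1/2<s<\min\{\lambda,k+1\}$ otherwise.
\end{proof}

\begin{remark}
The order $k$ of the control in \eqref{all} corresponds to the flux estimates of \cite{HMW} and, for $k=1$, to the results of \cite{AMPR,PV}. Here it is a consequence of the estimate for the state. For $k=1$ on convex polygons, the exponent in \eqref{I2} is that of the $H^{-1/2}(\Gamma)$ flux estimate in \cite{W}.
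\end{remark}

\section{Sharpness of the estimates}\label{S6}
We give one example for each of the exponents $k+1/2$, $2\lambda-1$ and $\lambda$. The first two use specially constructed quasi-uniform meshes. Some choice of meshes cannot be avoided in general, because structured meshes may be superconvergent \cite{AMPR}. In this section $h$ is small, and constants may depend on $\gamma$ and on the solution. We need a relative subdivision, which is a standard construction in piecewise linear topology (cf.\ \cite{RS}).

\begin{lemma}\label{Lsub}
Let $\mathcal T$ be a conforming simplicial mesh of a compact set $D$, and let $L\subset\partial D$ be a union of facets of $\mathcal T$. Let $v_0,\dots,v_l$ be smooth functions vanishing near $L$, and let $\varepsilon>0$. Then $\mathcal T$ has a conforming refinement in which no simplex of $L$ is subdivided, and which carries continuous piecewise linear functions $v_i'$ with $v_i'|_L=0$ and $\|v_i-v_i'\|_{1,D}\le\varepsilon$.
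\end{lemma}
\begin{proof}
Split every simplex not contained in $L$ at its barycentre, in order of decreasing dimension. After this, a simplex whose vertices lie in $L$ is contained in $L$. Let $\ell$ be the piecewise linear function equal to $0$ at the vertices in $L$ and to $1$ at the others. Its zero set is $L$. Choose $t\in(0,1)$ so small that all $v_i$ vanish on $\{\ell\le t\}$.

The level set $\{\ell=t\}$ cuts the simplices into convex cells. Triangulate the cells in $\{\ell\ge t\}$ conformingly, and refine uniformly until the linear interpolants of the $v_i$ have error at most $\varepsilon$. These interpolants vanish on $\{\ell=t\}$, and we extend them by zero. Finally, triangulate the remaining cells not contained in $L$ in order of increasing dimension, by joining an interior point of each cell to its already triangulated boundary.
\end{proof}

\subsection{Example one: smooth solutions}

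\begin{theorem}\label{Tlow1}
Let $d\in\{2,3\}$, $k\ge1$, $y\in H^{k+1}(\Omega)$ and $z\in H^{k+2}(\Omega)$. Assume that $z$ is of class $C^{k+1}$ up to the boundary near a point $x_0\in\Gamma\setminus\Sigma$, and that $\nabla^{k+1}z(x_0)\ne0$. Then there is a shape-regular, quasi-uniform sequence of meshes with $h\to0$ on which
\[
\|y-y_h\|\approx h^{k+1/2},\qquad\|u-u_h\|_\Gamma\approx h^k,\qquad\|\nabla(y-y_h)\|\approx h^{k-1/2}.
\]
\end{theorem}

Such solutions exist on every domain. Take $y=0$, $z=\kappa\delta^{k+1}$, $f=0$ and $y_d=\Delta z$, where $\kappa$ is a smooth cut-off function with small support that equals $1$ near $x_0$.

\begin{proof}
The upper bounds are \eqref{all}. We prove the lower bounds in three steps.

(1) \emph{A macro-element.} Fix a mesh of $\Omega$. After moving $x_0$ slightly, we may assume that it is interior to a boundary facet $E$ of an element. Put the origin at a vertex of $E$, and let
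\[
p_0(x)=\sum_{|\alpha|=k+1}\partial^\alpha z(x_0)\,x^\alpha/\alpha!\,.
\]
This polynomial is not zero, and it vanishes on $E$ because $z$ does. Split the element at an interior point $a$ with $p_0(a)\ne0$. The new mesh $\mathcal T^0$ contains the simplex $T$ with base $E$ and apex $a$. Let $L$ be the union of the other facets of $T$.

Let $Q$ be the space of polynomials of degree at most $k$ that vanish on $E$. Choose $p_1,\dots,p_l\in Q$ whose traces form a basis of $Q|_{\partial T}$. The traces of $p_0,\dots,p_l$ are linearly independent, since $p_0$ has degree $k+1$ on the edge $[0,a]$.

(2) \emph{A discrete harmonic function supported in $T$.} We use a duality argument of Runge type. Let $\mathcal H$ consist of the harmonic functions in $H^1(T)$ that have the trace of a smooth function vanishing near $L$. Suppose that $p=\sum_ic_ip_i$ satisfies $(\nabla p,\nabla\phi)_T=0$ for all $\phi\in\mathcal H$. Let $\tilde p$ be the harmonic function with the trace of $p$. If $v$ is smooth and vanishes near $L$, and $\phi\in\mathcal H$ has the trace of $v$, then
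\[
(\nabla\tilde p,\nabla v)_T=(\nabla\tilde p,\nabla\phi)_T=(\nabla p,\nabla\phi)_T=0 .
\]
As $\tilde p=0$ on $E$, its extension by zero across the interior of $E$ is harmonic. By analyticity $\tilde p=0$, and so all $c_i$ vanish. Consequently there are $\phi_0,\dots,\phi_l\in\mathcal H$ for which $\big((\nabla p_i,\nabla\phi_j)_T\big)_{i,j}$ is the identity matrix.

Each $\phi_j$ is an $H^1$ limit of smooth functions vanishing near $L$. Lemma~\ref{Lsub} gives a subdivision $\widehat{\mathcal T}$ of $T$ that leaves $L$ undivided, and piecewise linear functions $\phi_j'$ that vanish on $L$ and are as close to $\phi_j$ as we wish. Let $\widehat V$ be the space of degree $k$ on $\widehat{\mathcal T}$. Subtract from $\phi_j'$ its Ritz projection onto $\widehat V\cap H_0^1(T)$. This does not increase $\|\nabla(\phi_j-\phi_j')\|_T$, because the projection of $\phi_j$ is zero. We may thus fix $\widehat{\mathcal T}$ so that the matrix $\big((\nabla p_i,\nabla\phi_j')_T\big)_{i,j}$ is invertible. A linear combination $\hat\phi$ of the $\phi_j'$ is then orthogonal in energy to $p_1,\dots,p_l$ and to $\widehat V\cap H_0^1(T)$, and has $(\nabla p_0,\nabla\hat\phi)_T=1$.

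Let $\psi\in\widehat V$ vanish on $E$. Since $L$ is undivided, $\psi$ agrees on $\partial T$ with its polynomial interpolant of degree $k$ on $T$, which belongs to $Q$. Hence
\begin{equation}\label{macro}
\hat\phi|_L=0,\qquad(\nabla p_0,\nabla\hat\phi)_T=1,\qquad(\nabla\psi,\nabla\hat\phi)_T=0\quad\text{if }\psi\in\widehat V,\ \psi|_E=0 .
\end{equation}

(3) \emph{The meshes.} Divide each element of $\mathcal T^0$ into $n^d$ simplices by edgewise subdivision \cite{EG}, so that $h\approx1/n$. Fix a small $\rho>0$. The ball $B(x_0,\rho)$ contains $\approx n^{d-1}$ elements of the form $T_j=x_j+T/n$ with $x_j\in E$. Replace each of them by a scaled copy of $\widehat{\mathcal T}$. The resulting meshes are conforming because $L$ is undivided. They are shape-regular and quasi-uniform because $\widehat{\mathcal T}$ is fixed.

Let $\phi_h(x)=\hat\phi(n(x-x_j))$ on $T_j$, and $\phi_h=0$ elsewhere. By \eqref{macro}, $\phi_h$ belongs to $V_h$ and is discrete harmonic. Moreover $\|\phi_h\|_\Gamma\lesssim1$ and $\|\phi_h\|\lesssim h^{1/2}$. Taylor's formula gives
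\[
z(x_j+x/n)=q_j(x)+n^{-k-1}\big(p_0(x)+b_j(x)\big),\qquad x\in T,
\]
with $q_j\in Q$. Here $\|\nabla b_j\|_T$ is bounded by a constant times the oscillation of $\nabla^{k+1}z$ on $B(x_0,\rho)\cap\Omega$. For $\rho$ small, \eqref{macro} therefore yields $(\nabla z,\nabla\phi_h)_{T_j}\ge\frac12n^{1-d-k}$. Summing over $j$ and using \eqref{gal}, we find
\[
h^k\lesssim(\nabla(z-z_h),\nabla\phi_h)\lesssim\|u-u_h\|_\Gamma+h^{1/2}\|y-y_h\|.
\]
By \eqref{all} the last term is $O(h^{k+1})$, so $\|u-u_h\|_\Gamma\gtrsim h^k$. Then \eqref{inv} gives $\|y-y_h\|\gtrsim h^{k+1/2}$. The bound for the gradient follows from \eqref{all} and the trace inequality $\|v\|_\Gamma^2\lesssim\|v\|\|v\|_1$.
\end{proof}

\subsection{Example two: a reentrant corner}

\begin{theorem}\label{Tlow2}
Let $\Omega$ be a nonconvex polygon, $k\ge1$ and $f=0$. There are $y_d\in L^2(\Omega)$ and a shape-regular, quasi-uniform sequence of meshes with $h\to0$ on which $\|y-y_h\|\approx h^{2\lambda-1}$.
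\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{Trough}. Use polar coordinates $(r,\theta)$ at a vertex with angle $\omega_{\max}$, and let $\kappa$ be a radial cut-off function equal to $1$ near this vertex. Put $z_0=r^\lambda\sin(\lambda\theta)$, $z=\kappa z_0$ and $u=\gamma^{-1}\dn z$. Define $y$ by \eqref{vw}, and set $y_d=y+\Delta z$. Then \eqref{opt} holds, so $u$ is the optimal control. From \eqref{vw}, from \eqref{d1}--\eqref{d2}, and from \eqref{green} we get, in this order,
\begin{gather*}
\gamma\|u\|_\Gamma^2+\|y\|^2=(y_d,y),\qquad\gamma\|u_h\|_\Gamma^2+\|y_h\|^2=(y_d,y_h),\\
\gamma(u,u_h)_\Gamma+(y,y_h)=(y_d,y_h)+(\nabla z,\nabla y_h).
\end{gather*}
With $X=\|u-u_h\|_\Gamma$, it follows that on any mesh
\begin{equation}\label{cost}
(y_d,y-y_h)=\gamma X^2+\|y-y_h\|^2+2(\nabla(z-\psi_h),\nabla y_h)\qquad\forall\,\psi_h\in V_h^0 .
\end{equation}
We construct meshes on which the last term is small compared with the first.

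Let $\mathcal T^n$ be obtained from a fixed mesh by dividing each triangle into $n^2$ congruent ones. Near the vertex, $\mathcal T^n$ magnified by $n$ coincides with a fixed mesh of the infinite sector $S$. Let $I^1$ denote piecewise linear interpolation. The function $\hat\eta=z_0-I^1z_0$ belongs to $H_0^1(S)$, because $|\hat\eta|+|\nabla\hat\eta|\lesssim r^{\lambda-2}$ at infinity and $\lambda<1$.

Let $\varepsilon>0$. Approximate $\hat\eta$ by a function in $C_c^\infty(S)$. Apply Lemma~\ref{Lsub} with $L=\partial D$, where $D$ is a finite union of triangles whose interior contains the support of that function. This gives a refinement of $D$ and a piecewise linear $\hat v$, supported in $D$ and zero on $\partial D$, with $\|\nabla(\hat\eta-\hat v)\|_S\le\varepsilon$. Let $\mathcal T_h$ be $\mathcal T^n$ with this refinement inserted at the scale $1/n$. For fixed $\varepsilon$ these meshes are shape-regular and quasi-uniform, and they have the same boundary edges as $\mathcal T^n$. With $I^1$ taken on $\mathcal T^n$, the function $\psi_h=I^1z+n^{-\lambda}\hat v(n\,\cdot)\in V_h^0$ satisfies, for large $n$,
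\begin{equation}\label{small}
\|\nabla(z-\psi_h)\|\le\varepsilon n^{-\lambda}+Cn^{-1}\le2\varepsilon n^{-\lambda}.
\end{equation}

The constants $c_0$, $C$ and $C_1$ below depend only on the meshes $\mathcal T^n$, and not on $\varepsilon$. On a boundary edge at the vertex, $u=-\lambda\gamma^{-1}r^{\lambda-1}$, while $u_h$ is a polynomial of degree at most $k$. Scaling gives $X\ge c_0n^{1/2-\lambda}$. Apply Lemma~\ref{Lapp} to $z$ on $\mathcal T^n$, and put $v_h=q_h/\gamma$. The function $v_h+(u_h-v_h)^b$, formed on $\mathcal T^n$, belongs to $V_h$ and has the trace $u_h$. Among such functions, the discrete harmonic function $y_h$ has the least energy. By \eqref{app}, \eqref{A} and \eqref{ext},
\[
\|\nabla y_h\|\le C\big(n^{1-\lambda}+n^{1/2}X\big)\le C_1n^{1/2}X .
\]
Together with \eqref{small}, this bounds the modulus of the last term of \eqref{cost} by $4\varepsilon C_1X^2/c_0$. For $\varepsilon=\gamma c_0/(8C_1)$ we conclude that
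\[
\|y_d\|\,\|y-y_h\|\ge\frac\gamma2X^2\gtrsim h^{2\lambda-1}.\qedhere
\]
\end{proof}

\subsection{Example three: a convex corner}

\begin{theorem}\label{Tlow3}
Let $\Omega$ be a polygon with $1<\lambda\le k+1/2$. There are $f\in C^\infty(\overline\Omega)$ and $y_d\in H^{\lambda-1}(\Omega)$ such that $\|y-y_h\|\gtrsim h^\lambda$ on every shape-regular, quasi-uniform family of meshes.
\end{theorem}
\begin{proof}
At a vertex with angle $\omega=\omega_{\max}$ we use the complex coordinate $x=re^{i\theta}$, $0<\theta<\omega$. Put
\[
z_0=\operatorname{Im}x^\lambda\quad(\lambda\notin\mathbb N),\qquad
z_0=\operatorname{Im}(x^\lambda\log x)+\omega\Big(\frac{\operatorname{Im}x}{\sin\omega}\Big)^\lambda\quad(\lambda\in\mathbb N).
\]
Then $z_0$ vanishes on both sides, and $\Delta z_0$ is a polynomial. On the two sides, $\dn z_0$ equals $-\lambda r^{\lambda-1}$ in the first case, and $r^{\lambda-1}(c_\pm-\lambda\log r)$ with constants $c_\pm$ in the second.

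Since $\sin((\lambda-1)\omega)=\sin\omega\ne0$, the functions $\operatorname{Re}(bx^{\lambda-1})$, $b\in\mathbb C$, attain arbitrary multiples of $r^{\lambda-1}$ on the two sides. Hence there are $a,b\in\mathbb C$ such that the harmonic function
\[
y_0=\operatorname{Re}\big(x^{\lambda-1}(a\log x+b)\big)
\]
satisfies $\gamma y_0=\dn z_0$ on both sides. Here $a=0$ and $b\ne0$ in the first case, and $a\ne0$ in the second. With a radial cut-off function $\kappa$, put $y=\kappa y_0$, $z=\kappa z_0$, $f=-\Delta y$ and $y_d=y+\Delta z$. Then \eqref{c1}--\eqref{c2} hold, $f$ is smooth, and $y_d\in H^t(\Omega)$ for all $t<\lambda$.

The function $y_0$ is analytic in the sector and is not a polynomial. The difference $y_0(hx)-h^{\lambda-1}y_0(x)$ is a polynomial of degree at most $k$. An element at the vertex contains a disc of radius $\approx h$ at distance $\approx h$ from $\Gamma$. By scaling and compactness, the $L^2$ distance on this disc from $y_0$ to the polynomials of degree at most $k$ is $\gtrsim h^\lambda$.
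\end{proof}

\end{document}
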